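# Adaptive Transfer Lasso in High Dimensions: Exact Oracle Regions and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Transfer Lasso of Takada and Fujisawa combines $n$ target observations with an initial estimator computed from $m$ source observations. In fixed dimension, and under sufficient conditions on its hyperparameters, it is $\sqrt m$-consistent, selects the active variables, and leaves their initial values unchanged. We extend this oracle property to $p\gg n$ and show when it fails. For correlated Gaussian designs and Gaussian initial estimators, we give a necessary and sufficient condition that covers all hyperparameters and sparsity levels. We then find the smallest signal for which the property is attainable, including its constant. For isotropic designs, we show that the method selects variables down to the information limit of the pooled $n+m$ observations, without access to the source data. Finally, we introduce bounded weights that keep the sharp oracle threshold when some coordinates of the initial estimator are arbitrarily wrong.

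## 1 Introduction

Our setting is the sparse linear model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X=(\mathbf x_1,\dots,\mathbf x_p)\in\mathbb R^{n\times p}$ is independent of $\varepsilon$. Write $S=\operatorname{supp}(\beta^*)$, $s=|S|\ge1$ and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. An initial estimator $\tilde\beta$, independent of $(X,\varepsilon)$, is available from a source sample of size $m$.

Several methods use $\tilde\beta$ by taking a minimizer $\hat\beta$ of
$$F(\beta)=\frac12\|y-X\beta\|_2^2+\sum_j\pi_j(\beta_j),\qquad \pi_j(x)=a_j|x|+b_j|x-\tilde\beta_j|,\tag{1}$$
with $a_j,b_j\ge0$. The *Adaptive Lasso* [20] has $b_j=0$ and lets $a_j$ depend on $\tilde\beta_j$. The *Transfer Lasso* [16] has constant $a_j$ and $b_j$. The *Adaptive Transfer Lasso* [17] contains both:
$$a_j=\frac{\lambda_n}{2}|\tilde\beta_j|^{-\gamma_1},\qquad b_j=\frac{\eta_n}{2}|\tilde\beta_j|^{\gamma_2},\qquad \gamma_1,\gamma_2\ge0.\tag{2}$$

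Takada and Fujisawa [17] derived its limit laws for fixed $p$. Their central finding is a region of hyperparameters in which $\hat\beta$ equals $\tilde\beta$ on $S$ and vanishes elsewhere. They left open the case $p\gg n$ and the case of an incorrect initial estimator. We address four questions.

1. Do the limit laws survive when $p\gg n$?
2. Exactly which hyperparameters give the oracle property?
3. How weak may the signal be, and what is lost by not having the source data?
4. Can the property withstand gross errors in $\tilde\beta$?

Our answers are as follows.

1. The three limit laws of [17] that come with consistent selection hold for arbitrary $p$, without an incoherence or restricted eigenvalue condition (Theorem 3.2).
2. We give necessary and sufficient conditions in the setting of [17] (Theorem 3.3) and for high-dimensional correlated Gaussian models (Theorem 3.5).
3. Let $s=p^{\vartheta+o(1)}$ and $n/m\to r_0$, and measure $\beta_{\min}$ in units of $\sigma\sqrt{2\log p/m}$. Under Assumption 3.6, the threshold for the oracle property is
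$$\kappa=\min_{u\ge0}f(u),\qquad f(u)=\sqrt{1+u^2}+\sqrt\vartheta\,\sqrt{u^2+(1-\sqrt{r_0}\,u)^2}.\tag{3}$$
No tuning and no other monotone weights do better (Theorem 3.9). For selection alone in the isotropic model, the method reaches $(1+\sqrt\vartheta)/\sqrt{1+r_0}$. No procedure can improve on this, even with the raw source data (Theorem 3.10).
4. For isotropic designs, new bounded weights come arbitrarily close to $\kappa$ without knowledge of $s$, while tolerating $o(n/\log p)$ arbitrary coordinates in $\tilde\beta$ (Theorem 4.1).

Section 2 reviews earlier results. Section 3 analyzes the Adaptive Transfer Lasso, and Section 4 introduces the new weights. Sections 5 and 6 contain a discussion and conclusions. All proofs are in the Appendix.

### Notations

Limits are taken as $n\to\infty$, with $\sigma$ fixed, $p\ge2$ and $n/m\to r_0\in[0,\infty)$. Other quantities may depend on $n$ unless declared fixed. We put
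$$L=\sqrt{2\log p},\qquad \rho=\sqrt{r_0},\qquad \gamma=\gamma_1+\gamma_2.$$
We use $0^0=1$, and $a_j=\infty$ forces $\beta_j=0$. "W.h.p." means with probability tending to one. The projection onto the column space of $X_J$ is $P_J$.

## 2 Literature Review

### 2.1 Asymptotic Properties in Fixed Dimension

Let $\beta^\circ$ equal $\tilde\beta$ on $S$ and zero on $S^c$.

**Definition 2.1 (Oracle Property).** Let $\mathcal O_n$ be the event that $\operatorname{supp}(\beta^\circ)=S$ and $\beta^\circ$ minimizes $F$. The *oracle property* holds if $P(\mathcal O_n)\to1$.

This combines the *active* selection consistency of [17], $\operatorname{supp}(\hat\beta)=S$, with its *invariant* selection consistency, $\hat\beta_S=\tilde\beta_S$. The estimator then inherits the rate and limit law of $\tilde\beta_S$. Whenever we establish the property, the proof also shows that the minimizer is unique w.h.p.

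**Lemma 2.2 (Theorem 4.1(ii) and Corollary 4.5 in [17]).** Let $p$ and $\beta^*$ be fixed. Suppose that $X^\top X/n\to C\succ0$, the largest squared row norm of $X$ is $o(n)$, and $\sqrt m(\tilde\beta-\beta^*)\to_d z$. If
$$\frac{m^{\gamma_1/2}\lambda_n}{\sqrt n}\to\infty,\quad \frac{\eta_n}{\sqrt n}\to\infty,\quad \frac{\eta_n}{\lambda_n}\to\infty,\quad \frac{\eta_n}{m^{\gamma/2}\lambda_n}\to0,$$
and $m^{\gamma_1/2}\lambda_n/\eta_n$ converges, then the oracle property holds and $\sqrt m(\hat\beta-\beta^*)\to_d(z_S,0)$.

That theorem has six regions. Consistent active selection is proved there for (ii), (v) and (vi).

### 2.2 Other Related Work

(I) *Weighted penalties.* Ciuperca [3] obtains the analogues of these three regions for quantile regression with $p<n$. The high-dimensional Adaptive Lasso is studied in [9]. Selection guarantees based on pretrained weights or external information appear in [4, 15].

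(II) *Transfer with the source data.* Li, Cai and Li [13] establish minimax estimation rates. The closest high-dimensional oracle result is for F-AdaTrans [8], which fits weighted fused penalties to the raw samples. It allows several sources and sub-Gaussian designs, and gives sufficient conditions with unspecified constants. With its Lasso initialization it requires $n\gtrsim s^2\log p$, and it detects signals of order $\sqrt{\log p/n}$. Our conditions are sharp, and our signals have order $\sqrt{\log p/m}$.

(III) *Sharp selection boundaries.* The one-sample constant $1+\sqrt\vartheta$ is well known [1, 6, 7]. Our proofs use the primal–dual witness method [18], leave-one-out comparison as in [10], sample-split debiasing [10, 14], and the swapping argument of [5]. Deriving phase diagrams from the geometry of rejection regions follows [11]. To our knowledge, neither the constant (3) nor an exact high-dimensional oracle region for (2) has appeared before.

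## 3 Asymptotic Properties for Adaptive Transfer Lasso in High Dimensions

Put
$$d=\beta^\circ-\beta^*,\qquad g=X^\top(y-X\beta^\circ),\qquad \mathcal I_j=\partial\pi_j(\beta_j^\circ).$$
The vector $\beta^\circ$ minimizes $F$ exactly when $g_j\in\mathcal I_j$ for every $j$. For $\tilde\beta_j\ne0$, this reads
$$\begin{aligned}a_j-b_j&\le \operatorname{sgn}(\tilde\beta_j)g_j\le a_j+b_j&&(j\in S),\\ -a_j-b_j&\le \operatorname{sgn}(\tilde\beta_j)g_j\le a_j-b_j&&(j\notin S).\end{aligned}\tag{4}$$

### 3.1 Asymptotic Distribution for General Designs

**Assumption 3.1.** The set $S$, the vector $\beta_S^*$ and the exponents are fixed, with $\gamma>0$. The design is deterministic, $\max_j\|\mathbf x_j\|_2^2=O(n)$, and $X_S^\top X_S/n\to C_{SS}\succ0$. Moreover, $\sqrt m(\tilde\beta_S-\beta_S^*)\to_d z_S$ and $\|\tilde\beta_{S^c}\|_\infty=O_P(\delta_n)$ for some positive $\delta_n\to0$.

The dimension is unrestricted. We use one condition for the null variables and one for the active variables:
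$$\frac{\lambda_n}{\delta_n^{\gamma_1}\sqrt{n\log p}+\eta_n\delta_n^{\gamma}}\to\infty,\tag{N}$$
$$\frac{\eta_n\beta_{\min}^{\gamma}-\lambda_n}{\sqrt n+\eta_n/\sqrt m}\to+\infty.\tag{A}$$

**Theorem 3.2 (Asymptotic Distribution in Any Dimension).** Suppose that Assumption 3.1 and (N) hold. In each case below, the Adaptive Transfer Lasso is unique and has support $S$ w.h.p.

(a) Under (A), the oracle property holds and $\sqrt m(\hat\beta_S-\beta_S^*)\to_d z_S$.

(b) If $\lambda_n/\sqrt n\to\lambda_0<\infty$ and $\eta_n/\sqrt n\to\eta_0<\infty$, then $\sqrt n(\hat\beta_S-\beta_S^*)$ converges in distribution to the minimizer of
$$u^\top C_{SS}u-2u^\top W+\sum_{j\in S}\Big\{\lambda_0\frac{\operatorname{sgn}(\beta_j^*)}{|\beta_j^*|^{\gamma_1}}u_j+\eta_0|\beta_j^*|^{\gamma_2}|u_j-\rho z_j|\Big\},$$
where $W\sim\mathcal N(0,\sigma^2C_{SS})$ is independent of $z_S$.

(c) If $\gamma_1>0$, $\lambda_n/\sqrt n\to\infty$, $\lambda_n/n\to0$ and $\eta_n/\lambda_n\to\theta<\infty$, then $(n/\lambda_n)(\hat\beta_S-\beta_S^*)$ converges in probability to the minimizer of
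$$u^\top C_{SS}u+\sum_{j\in S}\Big\{\frac{\operatorname{sgn}(\beta_j^*)}{|\beta_j^*|^{\gamma_1}}u_j+\theta|\beta_j^*|^{\gamma_2}|u_j|\Big\}.$$
This minimizer is nonzero exactly when $\theta\beta_{\min}^\gamma<1$.

**Theorem 3.3 (Exact Oracle Region in Fixed Dimension).** Suppose that Assumption 3.1 holds with fixed $p>s$ and $X^\top X/n\to C\succ0$. Suppose that $\sqrt m(\tilde\beta-\beta^*)\to_d z$, where each $z_j$ has support $\mathbb R$. Then the Adaptive Transfer Lasso has the oracle property if and only if (A) holds and (N) holds with $\delta_n=m^{-1/2}$.

*Proof.* See Appendix A.2 for both theorems.

For fixed $p$, Theorem 3.2 contains regions (ii), (v) and (vi) of [17], the last with $\gamma_1>0$. The true oracle region is larger than (ii), since $\lambda_n/\eta_n$ may converge to any number below $\beta_{\min}^\gamma$. If $\delta_n=\sqrt{\log p/m}$, conditions (N) and (A) can be met whenever $\log p=o(m)$, however slowly $n$ grows.

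### 3.2 Exact Oracle Region for Gaussian Designs

We now allow $s$, $\beta^*$ and the exponents to vary with $n$.

**Assumption 3.4.** The rows of $X$ are independent $\mathcal N(0,\Sigma)$, and
$$\tilde\beta=\beta^*+\frac{\sigma}{\sqrt m}(z+R),\qquad z\sim\mathcal N(0,\Omega),$$
where $(z,R)$ is independent of $(X,\varepsilon)$. For a fixed $K$, both $\Sigma$ and $\Omega$ have operator norm at most $K$ and diagonal entries at least $1/K$.

Least squares on a fixed, well-conditioned source design satisfies this with $R=0$. For $\xi\sim\mathcal N(0,\Sigma)$ independent of $z$, define
$$\bar\omega^2=\sigma^2\Big(1+\frac{\operatorname{tr}(\Sigma_{SS}\Omega_{SS})}{m}\Big),\qquad \bar g=\sqrt n\,\bar\omega\,\xi-n\Sigma d,\qquad Q_n=\sum_{j=1}^pP(\bar g_j\notin\mathcal I_j).$$
When $R=0$, each summand is the probability that the bivariate normal vector $(\tilde\beta_j,\bar g_j)$ violates (4).

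**Theorem 3.5 (Exact Oracle Region in High Dimension).** Suppose that Assumption 3.4 holds with $R=0$ and $(\log p)^2=o(n)$. Let $(a_j,b_j)$ be any measurable function of $\tilde\beta_j$, for example (2) with arbitrary hyperparameters. There is $c_0=c_0(K,r_0)>0$ such that
$$1-(1+o(1))Q_n-o(1)\le P(\mathcal O_n)\le e^{-c_0Q_n}+o(1).$$
Hence the oracle property holds if and only if $Q_n\to0$. If $Q_n\to\infty$, then $P(\mathcal O_n)\to0$.

*Proof.* See Appendix A.3.

There is no sparsity assumption in this theorem. In particular, $s$ may exceed $n$.

### 3.3 Sharp Thresholds

**Assumption 3.6.** Assumption 3.4 holds with $\Sigma_{jj}=\Omega_{jj}=1$ and $\|R\|_\infty=o_P(L)$. Moreover,
$$p\to\infty,\qquad s\le p/2,\qquad \frac{\log s}{\log p}\to\vartheta\in[0,1],\qquad s\log p=o(m).$$
Finally, either $s=O(1)$ or $\sqrt{n/m}\,\max_j\sum_{k\in S\setminus\{j\}}|\Sigma_{jk}|\to0$.

The last condition holds for $\Sigma=I$. When $n=o(m)$, it also holds for every $\Sigma$ with bounded absolute row sums, such as $\Sigma_{jk}=0.5^{|j-k|}$. A constant diagonal of $\Omega$ can be absorbed into $m$. The remainder $R$ lets the source problem itself be high-dimensional.

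**Lemma 3.7 (Initial Estimator for $p\gg m$).** Suppose that the source sample follows the target model with $\Sigma=I$, $p\to\infty$ and $s\log p=o(m)$. A sample-split debiased Lasso has the form in Assumption 3.4 with $\Omega=I$ and $\|R\|_\infty=o_P(L)$.

Our first threshold locates the boundary described by (N). Take $\delta_n=\sigma L/\sqrt m$ and
$$\Lambda_n=\max_{0\le t\le1}\Big\{2\sigma L\sqrt{n(1-t^2)}\,(t\delta_n)^{\gamma_1}+\eta_n(t\delta_n)^\gamma\Big\}.$$

**Theorem 3.8 (Sharp Hyperparameter Boundary).** Suppose that Assumption 3.6 and (A) hold. Let $S$, $\beta_S^*$ and the exponents be fixed, with $\gamma>0$ and $R_S=O_P(1)$. Then $P(\mathcal O_n)\to1$ if $\liminf\lambda_n/\Lambda_n>1$, and $P(\mathcal O_n)\to0$ if $\limsup\lambda_n/\Lambda_n<1$.

*Proof.* See Appendix A.4 for the lemma and the theorem.

We next optimize over the hyperparameters. Let $\mu_{\min}=\sqrt m\,\beta_{\min}/(\sigma L)$. Call the weights *monotone* if $a_j-b_j$ is a nonincreasing function of $|\tilde\beta_j|$, the same for all $j$. Every choice in (2) is monotone.

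**Theorem 3.9 (Sharp Signal Threshold for the Oracle Property).** Suppose that Assumption 3.6 holds, and define $\kappa$ by (3).

(i) If $\liminf\mu_{\min}>\kappa$, there are constants $u>0$ and $c$ with
$$\sqrt{1+u^2}<c<\liminf\mu_{\min}-\sqrt\vartheta\sqrt{u^2+(1-\rho u)^2}.\tag{5}$$
For any such constants, the Adaptive Transfer Lasso has the oracle property when
$$\gamma_1=0,\qquad\gamma_2=1,\qquad \eta_n=\frac{2\sqrt{nm}}u,\qquad\lambda_n=\frac{2c\sigma\sqrt n\,L}u.\tag{6}$$

(ii) Suppose that all active coefficients have modulus $\beta_{\min}$ and $\mu_{\min}\to\mu\in(0,\kappa)$. Then, w.h.p., there are no monotone weights for which $\beta^\circ$ minimizes $F$. This includes weights chosen with knowledge of the data and of $\beta^*$.

*Proof.* See Appendix A.5.

If invariance is not required, the same exponents reach the information limit
$$\kappa_*=\frac{1+\sqrt\vartheta}{\sqrt{1+r_0}}.$$
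To first order, this is the signal level $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{n+m}$.

**Theorem 3.10 (Optimal Active Variable Selection).** Suppose that Assumption 3.6 holds with $\Sigma=\Omega=I$.

(i) Fix $\tau>0$ and take
$$\gamma_1=0,\qquad\gamma_2=1,\qquad\eta_n=2m,\qquad\lambda_n=2(1+\tau)\sigma\sqrt{n+m}\,L.$$
If $\liminf\mu_{\min}>\kappa_*+\tau/\sqrt{1+r_0}$, then w.h.p. $\hat\beta$ is unique and $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)$. Moreover, $\|\hat\beta-\beta^*\|_\infty=O_P(L/\sqrt m)$.

(ii) Let $S$ be uniform over the subsets of size $s$, let all active coefficients equal $\beta_{\min}$, and suppose that $\limsup\mu_{\min}<\kappa_*$. Consider any selector $\hat S$ that observes the target data together with either $\tilde\beta\sim\mathcal N(\beta^*,\sigma^2I/m)$ or $m$ further observations from the target model. Then $P(\hat S=S)\to0$.

*Proof.* See Appendix A.6.

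Part (ii) is essentially the known one-sample boundary, and we prove it for completeness. The new statement is that (2) attains it. Three constants can now be compared.

| Task | Threshold for $\mu_{\min}$ | $r_0=1,\ \vartheta=1/4$ |
|---|---|---|
| Selection from $\tilde\beta$ alone [1, 6] | $1+\sqrt\vartheta$ | $1.500$ |
| Oracle property | $\kappa$ | $1.425$ |
| Active selection | $\kappa_*$ | $1.061$ |

They coincide when $r_0=0$. When $r_0,\vartheta>0$, we have
$$\kappa_*<1+\sqrt{\vartheta/(1+r_0)}\le\kappa<1+\sqrt\vartheta,$$
because $u^2+(1-\rho u)^2\ge1/(1+r_0)$ and $f'(0)<0$. Thus the target data lower the oracle threshold, although every reported value is copied from the source. Requiring invariance nevertheless has a strictly positive cost.

## 4 Beyond Adaptive Transfer Lasso

### 4.1 Circular Weights

The best $u$ in (6) depends on $\vartheta$. In addition, the weight $b_j$ in (6) is unbounded, so a large wrong value of $\tilde\beta_j$ attracts the estimator strongly. To remove both drawbacks, fix $c>1$, put $t_j=\sqrt m\,\tilde\beta_j/(\sigma L)$ and $M=2\sqrt{1+n/m}$, and use
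$$b_j=M\sigma\sqrt n\,L,\qquad a_j=\begin{cases}\big(M+\sqrt{c^2-t_j^2}\big)\sigma\sqrt n\,L,&|t_j|\le c,\\0,&|t_j|>c.\end{cases}\tag{7}$$
These weights are monotone and bounded, and they involve neither $s$ nor $\beta_{\min}$. Switching off the sparsity penalty at large initial values is familiar from one-step methods [21]. The circular profile is what gives the sharp constant.

### 4.2 Asymptotic Properties under Misspecification

**Theorem 4.1 (Oracle Property with a Partly Wrong Initial Estimator).** Let $T$ be an unknown deterministic set with $|T|\log p=o(n)$. Suppose that Assumption 3.6 holds, except that $\tilde\beta_T$ is replaced by an arbitrary function of the source data. If $T\ne\emptyset$, assume $\Sigma=I$. Suppose that
$$\liminf\ \min_{j\in S\setminus T}\frac{\sqrt m\,|\beta_j^*|}{\sigma L}>c\kappa.$$
With the weights (7), w.h.p. the minimizer is unique and
$$\hat\beta_j=\tilde\beta_j\ne0\quad(j\in S\setminus T),\qquad \hat\beta_j=0\quad(j\notin S\cup T).$$
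Moreover, $\|\hat\beta_T-\beta_T^*\|_2^2=O_P(|T|\log p/n)$.

*Proof.* See Appendix A.7.

Since $c$ may be arbitrarily close to one, Theorem 3.9(ii) shows that the threshold is optimal among monotone weights, even when $T=\emptyset$. The set $T$ may contain variables that appear, disappear or change value between source and target. When $R=0$, the total squared error is $O_P(s/m+|T|\log p/n)$.

## 5 Discussion

### 5.1 Geometry of the Thresholds

Plot each variable by its normalized initial value and its normalized score $g_j$. The null variables fill the unit disc. Active variables of strength $\mu$ fill an ellipse centered at $(\mu,0)$. By (4), the graph of $a_j-b_j$ must pass between these sets, and they touch at $\mu=\kappa$. The weights (6) draw a separating line, whereas (7) follows the edge of the disc.

For selection alone, the relevant score is evaluated at $\beta_j=0$. The active variables then fill a disc of radius $\sqrt\vartheta$ around $(\mu,\rho\mu)$, which touches the unit disc at $\mu=\kappa_*$. Copying $\tilde\beta$ on the support selected in Theorem 3.10 recovers $\beta^\circ$ down to $\kappa_*$. The gap $\kappa-\kappa_*$ is therefore the cost of obtaining both properties from one program with monotone weights.

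### 5.2 Future Work

We have not extended regions (i), (iii) and (iv) of [17]. For strongly correlated designs with $n\asymp m$ and growing $s$, Theorem 3.5 gives an exact criterion, but we have no closed form for the best signal threshold. The sharp constants also use Gaussian designs and known $\sigma$.

## 6 Conclusion

The oracle property of the Adaptive Transfer Lasso persists in high dimensions, and its region of validity can be determined exactly. Its signal threshold is (3). In the isotropic model, the method selects variables at the same threshold as the best procedure for the pooled data, and bounded weights preserve the oracle threshold under sparse misspecification.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

**Lemma A.1 (Optimality and Uniqueness).** A vector $\beta$ minimizes $F$ if and only if $\mathbf x_j^\top(y-X\beta)\in\partial\pi_j(\beta_j)$ for all $j$. If the $j$th score of a minimizer lies in the interior of this interval, all minimizers have the same $j$th coordinate.

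*Proof.* The first claim is the KKT condition. The loss is strictly convex in $X\beta$, so all minimizers have the same scores. By monotonicity of $\partial\pi_j$, an interior point of $\partial\pi_j(x)$ is not a subgradient at any other point. ∎

In particular, a score of modulus less than $a_j-b_j$ is interior to $\partial\pi_j(0)$.

**Lemma A.2 (Gaussian Scores).** Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, and let $U$ be independent of $(X,\varepsilon)$. For a vector $d=d(U)$, put $e=\varepsilon-Xd$ and $\omega^2=\sigma^2+d^\top\Sigma d$. Let $r=r(e,U)\in\mathbb R^n$. On an enlarged probability space,
$$X^\top r=\|r\|_2\,\xi-\Big(\frac{e^\top r}{\omega^2}+\frac{N\|r\|_2}{\omega}\Big)\Sigma d,$$
where $N\sim\mathcal N(0,1)$, and $\xi\sim\mathcal N(0,\Sigma)$ is independent of $(e,U)$. Also, $\|e\|_2^2/\omega^2\sim\chi_n^2$.

*Proof.* Condition on $U$. Gaussian regression on $e$ gives $X=X'-e\,d^\top\Sigma/\omega^2$. Here $X'$ is independent of $e$ and has independent centered Gaussian rows with covariance $\Sigma-\Sigma dd^\top\Sigma/\omega^2$. Take an independent $N$ and set $\xi=X'^\top r/\|r\|_2+N\Sigma d/\omega$, using any fixed unit vector for $r/\|r\|_2$ if $r=0$. Given $(e,U)$, its law is $\mathcal N(0,\Sigma)$. ∎

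**Lemma A.3 (Theorem 1(i) in [2], applied to indicators).** Let $(Y_j)$ be a finite family of jointly centered Gaussian vectors. Suppose that their joint covariance satisfies $V\preceq q\operatorname{diag}(V_{11},V_{22},\dots)$, where $V_{jj}=\operatorname{Cov}(Y_j)$. For all Borel sets $A_j$,
$$P(Y_j\in A_j\text{ for all }j)\le\prod_jP(Y_j\in A_j)^{1/q}\le\exp\Big\{-\frac1q\sum_jP(Y_j\notin A_j)\Big\}.$$

From now on, write
$$t_j=\frac{\sqrt m\,\tilde\beta_j}{\sigma L},\qquad\mu_j=\frac{\sqrt m\,\beta_j^*}{\sigma L},\qquad G_j=\frac{g_j}{\sigma\sqrt n\,L}.$$

**Lemma A.4 (Limit Shapes).** Under Assumption 3.6, there is $\xi\sim\mathcal N(0,\Sigma)$ independent of $z$ such that, uniformly in $j$,
$$t_j=\mu_j+\frac{z_j}L+o_P(1),\qquad G_j=\frac{\xi_j-\rho z_j1\{j\in S\}}L+o_P(1).\tag{8}$$
The sets $\{(z_j,\xi_j)/L:j\notin S\}$ and $\{\operatorname{sgn}(\beta_j^*)(z_j,\xi_j)/L:j\in S\}$ converge in probability, in Hausdorff distance, to the centered closed discs of radii $1$ and $\sqrt\vartheta$.

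*Proof.* We have $\|d\|_\infty=O_P(L/\sqrt m)$, so $\omega\to_P\sigma$. Lemma A.2 with $U=(z,R)$ and $r=e$ gives
$$G=(1+o_P(1))\frac\xi L-(1+o_P(1))\frac{\sqrt n\,\Sigma d}{\sigma L}.$$
The last condition of Assumption 3.6 gives $\sqrt n\|\Sigma d-d\|_\infty=o_P(L)$. For bounded $s$, this uses $\|d\|_1=o_P(L/\sqrt m)$ and $|\Sigma_{jk}|\le1$. This proves (8).

Each pair $(z_j,\xi_j)$ is standard bivariate normal, so its norm exceeds $xL$ with probability $p^{-x^2}$. For a family of $p^{\alpha+o(1)}$ pairs, a union bound puts all the scaled pairs within radius $\sqrt\alpha+o_P(1)$. This settles $\alpha=0$.

For $\alpha>0$, take an open ball that meets the open disc of radius $\sqrt\alpha$. For large $p$, each scaled pair falls in this ball with probability at least $p^{-\alpha'}$, for some $\alpha'<\alpha$. By Lemma A.3 with $q=K$, the ball is missed with probability at most $\exp(-p^{\alpha-\alpha'+o(1)}/K)\to0$. A finite covering by small balls completes the proof. Deterministic sign changes do not affect the argument. ∎

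### A.2 Proofs of Theorems 3.2 and 3.3

*Theorem 3.2.* Let $\check\beta$ minimize $F$ over vectors supported in $S$. It is unique for large $n$. We first find its limit.

In (a), each $j\in S$ has $g_j=O_P(\sqrt n)$ and
$$b_j-a_j=\tfrac12|\tilde\beta_j|^{-\gamma_1}\big\{\eta_n|\beta_j^*|^\gamma-\lambda_n+O_P(\eta_n/\sqrt m)\big\}.$$
By (A), $(b_j-a_j)/\sqrt n\to_P\infty$. Thus (4) holds strictly on $S$, and $\check\beta=\beta^\circ$ w.h.p.

In (b) and (c), consider respectively
$$2\{F(\beta^*+u/\sqrt n)-F(\beta^*)\},\qquad 2n\lambda_n^{-2}\{F(\beta^*+\lambda_nu/n)-F(\beta^*)\},$$
with $u$ supported in $S$. We have $X_S^\top\varepsilon/\sqrt n\to_d W$, independently of $\tilde\beta$. For fixed $u$ and large $n$, the perturbed coefficients keep their signs. Expanding therefore gives finite-dimensional convergence to the stated objectives, up to terms free of $u$.

Finite-dimensional convergence of convex random functions to a finite limit with a unique minimizer implies convergence of their minimizers in distribution, as used in [12]. This gives the limit laws for $\check\beta$. In (c), zero minimizes the limit exactly when $|\beta_j^*|^{-\gamma_1}\le\theta|\beta_j^*|^{\gamma_2}$ for all $j\in S$.

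It remains to check the null coordinates. We have
$$\|X^\top(y-X\check\beta)\|_\infty\le\|X^\top\varepsilon\|_\infty+\max_j\|\mathbf x_j\|_2\,\|X(\check\beta-\beta^*)\|_2.$$
This is $O_P(\sqrt{n\log p})$ in (a) and (b), and $O_P(\sqrt{n\log p}+\lambda_n)$ in (c). In every case it is $o_P(\lambda_n\delta_n^{-\gamma_1})$, by (N) and, in (c), by $\gamma_1>0$.

For fixed $H$, on the event $\|\tilde\beta_{S^c}\|_\infty\le H\delta_n$, condition (N) gives
$$\min_{j\notin S}(a_j-b_j)\ge\tfrac14\lambda_n(H\delta_n)^{-\gamma_1}$$
for large $n$. Letting $H$ grow and applying Lemma A.1 shows that $\check\beta$ is the unique minimizer w.h.p. Its support is $S$ by consistency. ∎

*Theorem 3.3.* Sufficiency is Theorem 3.2(a). Conversely, suppose that $P(\mathcal O_n)\to1$. For each $j$,
$$\big(\sqrt m(\tilde\beta_j-\beta_j^*),\,g_j/\sqrt n\big)\to_d(z_j,\,W_j-\rho C_{jS}z_S),$$
where $W\sim\mathcal N(0,\sigma^2C)$ is independent of $z$. The limit has support $\mathbb R^2$. Hence the event that this pair lies in a given nonempty open set intersects $\mathcal O_n$ for all large $n$.

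Fix $H>0$. For $j\notin S$, use the set $(H,\infty)^2$. By (4),
$$\lambda_n\ge2g_j\tilde\beta_j^{\gamma_1}+\eta_n\tilde\beta_j^\gamma\ge2H^{1+\gamma_1}\sqrt n\,m^{-\gamma_1/2}+H^\gamma\eta_nm^{-\gamma/2}.$$
Next take $j$ with $|\beta_j^*|=\beta_{\min}$, positive by symmetry, and use $(-2H,-H)\times(-\infty,-H)$. For large $n$, (4) gives
$$\eta_n\beta_{\min}^\gamma-\lambda_n\ge2H\sqrt n\,\tilde\beta_j^{\gamma_1}+\eta_n(\beta_{\min}^\gamma-\tilde\beta_j^\gamma)\ge c_1H(\sqrt n+\eta_n/\sqrt m),$$
where $c_1>0$ does not depend on $H$. Since $H$ is arbitrary, (N) and (A) follow. ∎

### A.3 Proof of Theorem 3.5

*Coupling.* Apply Lemma A.2 with $U=z$ and $r=e$, and build $\bar g$ from the resulting $\xi$. We have $E\omega^2=\bar\omega^2$ and
$$\operatorname{Var}(\omega^2)=\frac{2\sigma^4}{m^2}\operatorname{tr}\{(\Sigma_{SS}\Omega_{SS})^2\}\le\frac{2K^2\bar\omega^4}{m}.$$
Since $n=O(m)$, it follows that $\|e\|_2=\sqrt n\,\bar\omega+O_P(\bar\omega)$. The coefficient of $-\Sigma d$ in Lemma A.2 is $n+O_P(\sqrt n)$. Also, $\|\xi\|_\infty=O_P(L)$ and $\|\Sigma d\|_\infty=O_P(\sigma L/\sqrt m)$. Therefore $\|g-\bar g\|_\infty=O_P(\bar\omega L)$.

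Choose $\ell$ with $\log p=o(\ell)$ and $\ell=o(\sqrt n)$. Then $\|g-\bar g\|_\infty<\bar\omega\sqrt\ell$ w.h.p.

*Moving the endpoints.* Define $Q_n^+$ and $Q_n^-$ like $Q_n$, but with both endpoints of each $\mathcal I_j$ moved by $\bar\omega\sqrt\ell$, inward for $Q_n^+$ and outward for $Q_n^-$. Given $z$, the interval is fixed and $\bar g_j$ is normal with variance at least $n\bar\omega^2/K$. Each endpoint thus moves by at most $h=\sqrt{K\ell/n}$ standard deviations.

Let $\bar\Phi$ be the standard normal upper tail. For every $x$,
$$\bar\Phi(x-h)\le e^{h(1+h+\sqrt{2\ell})}\,\bar\Phi(x)+e^{-\ell}.$$
Indeed, the left side is at most $e^{-\ell}$ if $x-h\ge\sqrt{2\ell}$. Otherwise, integrate the bound $-(\log\bar\Phi)'(v)\le1+\max(v,0)$ over $[x-h,x]$.

The exponential factor tends to one, and $pe^{-\ell}\to0$. Applying the inequality to both tails and averaging over $z$ gives
$$Q_n^+\le(1+o(1))Q_n+o(1),\qquad Q_n\le(1+o(1))Q_n^-+o(1).$$
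If a shrunken interval is empty, the sum of its two tail probabilities is at least one, so the first bound remains valid.

*The two bounds.* By the coupling and a union bound, every $g_j$ is interior to $\mathcal I_j$ with probability at least $1-Q_n^+-o(1)$. Since all $\tilde\beta_j\ne0$ almost surely, this proves the lower bound.

For the upper bound, put $Y_j=(z_j,\bar g_j/(\sqrt n\,\bar\omega))$. The joint covariance of these vectors has norm at most some $K_1=K_1(K,r_0)$ for large $n$. Each block $V_{jj}$ has determinant at least $\Omega_{jj}\Sigma_{jj}\ge K^{-2}$, and hence smallest eigenvalue at least $1/(K^2K_1)$. Lemma A.3 applies with $q=K^2K_1^2$.

On the coupling event, $\mathcal O_n$ forces every $\bar g_j$ into its enlarged interval, which is an event determined by $Y_j$. Thus $P(\mathcal O_n)\le\exp(-Q_n^-/q)+o(1)$. Take $c_0=1/(2q)$. ∎

### A.4 Proofs of Lemma 3.7 and Theorem 3.8

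*Lemma 3.7.* Choose $m_1=o(m)$ with $s\log p=o(m_1)$. The Lasso $\beta'$ fitted to $m_1$ source observations, with its standard tuning, satisfies $\|\beta'-\beta^*\|_2^2=O_P(s\log p/m_1)=o_P(1)$ [19, Chapter 7]. Using the other $m_2=m-m_1$ observations, set
$$\tilde\beta=\beta'+X_2^\top(y_2-X_2\beta')/m_2.$$
Lemma A.2 with $d=\beta'-\beta^*$ and $r=e$ gives
$$\sqrt m(\tilde\beta-\beta^*)/\sigma=(1+o_P(1))z+O_P(1)(\beta'-\beta^*),$$
where $z\sim\mathcal N(0,I)$ and both random factors are scalars. Hence $\|R\|_\infty=o_P(L)$. ∎

*Theorem 3.8.* As in Appendix A.2, condition (A) makes (4) strict on $S$ w.h.p. For $t\ge0$, put
$$\psi_n(t,G)=A_nt^{\gamma_1}G+B_nt^\gamma,\qquad A_n=2\sigma\sqrt n\,L\delta_n^{\gamma_1},\quad B_n=\eta_n\delta_n^\gamma.$$
A null score is interior to $\mathcal I_j$ if $\psi_n(|t_j|,|G_j|)<\lambda_n$. It is outside $\mathcal I_j$ if $t_j>0$ and $\psi_n(t_j,G_j)>\lambda_n$.

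The maximum of $\psi_n$ over the right half of the unit disc is $\Lambda_n$. Evaluation at $t=G=1/\sqrt2$ gives $A_n+B_n=O(\Lambda_n)$, so the functions $\psi_n/\Lambda_n$ are equicontinuous on compact sets. By Lemma A.4, both
$$\max_{j\notin S}\psi_n(|t_j|,|G_j|)\qquad\text{and}\qquad\max_{j\notin S,\ t_j>0}\psi_n(t_j,G_j)$$
equal $(1+o_P(1))\Lambda_n$. Both claims follow. ∎

### A.5 Proof of Theorem 3.9

*(i)* Constants satisfying (5) exist by continuity of $f$. For later use, we allow sequences $u_n>0$ and $c_n$ in (6), whose limits $u\ge0$ and $c$ satisfy (5).

Multiplication by $u_n/(\sigma\sqrt nL)$ turns $(a_j,b_j,g_j)$ into $(c_n,|t_j|,u_nG_j)$. The strict condition for a null variable is $|t_j+u_nG_j|<c_n$. By Lemma A.4, the maximum of the left side is at most $\sqrt{1+u^2}+o_P(1)$. Hence all null conditions hold w.h.p.

For $j\in S$, assume $\mu_j>0$ by symmetry. It suffices to show
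$$t_j+u_nG_j>c_n,\qquad t_j-u_nG_j>-c_n,$$
since these imply $t_j>0$ and the strict form of (4). Uniformly on $S$, Lemma A.4 gives
$$t_j\pm u_nG_j\ge\mu_j-\sqrt\vartheta\sqrt{u^2+(1\mp\rho u)^2}-o_P(1).\tag{9}$$
The first inequality follows from (5). For the second, use
$$\sqrt{u^2+(1+\rho u)^2}\le\sqrt{u^2+(1-\rho u)^2}+2,$$
together with $\vartheta\le1$ and $c-2>-c$. Lemma A.1 completes the proof.

*(ii)* By Lemma A.4, the null points $(t_j,G_j)$ converge as a set to the unit disc. The active points, multiplied by $\operatorname{sgn}(\beta_j^*)$, converge to
$$E=\{(\mu+x,\ x'-\rho x):x^2+x'^2\le\vartheta\}.$$

We claim that $E$ contains a point of the open unit disc with positive first coordinate. If $\mu<1$, take $(\mu,0)$. If $\mu\ge1$, suppose that $E$ misses the open disc. Convex separation gives a unit vector $(\alpha,\alpha')$ with
$$\alpha\mu-\sqrt\vartheta\sqrt{\alpha'^2+(\alpha-\rho\alpha')^2}\ge1.$$
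Then $\alpha>0$. With $u=\alpha'/\alpha$, division by $\alpha$ gives $\mu\ge f(u)\ge f(|u|)\ge\kappa$, a contradiction. So $E$ meets the open disc. All first coordinates in $E$ are at least $\mu-\sqrt\vartheta\ge0$, and a small move toward $(\mu,0)$ makes the first coordinate positive. This proves the claim.

Increasing both coordinates of this point slightly gives another point of the disc. Approximate the first point by an active variable $j$ and the second by a null variable $k$. W.h.p.,
$$0<|\tilde\beta_j|<|\tilde\beta_k|,\qquad \operatorname{sgn}(\tilde\beta_j)g_j<\operatorname{sgn}(\tilde\beta_k)g_k.$$
This event does not involve the weights. If $\beta^\circ$ minimized $F$ for some monotone weights, (4) would give
$$\operatorname{sgn}(\tilde\beta_k)g_k\le a_k-b_k\le a_j-b_j\le\operatorname{sgn}(\tilde\beta_j)g_j,$$
which is impossible. ∎

### A.6 Proof of Theorem 3.10

*(i)* The tuning is (6) with $u_n=\sqrt{n/m}$ and $c_n=(1+\tau)\sqrt{1+n/m}$. If $r_0=0$, Appendix A.5 with $u=0$ gives $\hat\beta=\beta^\circ$ with the correct signs w.h.p., and all claims follow. Assume $r_0>0$. Then $sL^2=o(n)$ and $\lambda_n=O(\sqrt nL)$, and all singular values of $X_S$ are $(1+o_P(1))\sqrt n$.

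*Restricted fits.* For $J\subseteq S$, let $\beta^J$ minimize $F$ with the coordinates outside $J$ fixed at their true values. Put $r^J=y-X\beta^J$. This residual is a function of $(X_J,\varepsilon,\tilde\beta)$.

Write $r^J=e^J-v$, where $e^J=\varepsilon-X_Jd_J$ and $v=X_J(\beta_J^J-\tilde\beta_J)$. The transfer penalty vanishes at $\tilde\beta_J$, so comparison with that point gives
$$\|v\|_2^2\le2v^\top e^J+\lambda_n\|\beta_J^J-\tilde\beta_J\|_1\le\|v\|_2\Big(2\|P_Se^J\|_2+\frac{\lambda_n\sqrt s}{\sigma_{\min}(X_S)}\Big).$$
Here $\|P_S\varepsilon\|_2=O_P(\sqrt s)$ and $\|X_Jd_J\|_2\le\|X_S\|_{\rm op}\|d\|_2=O_P(\sqrt sL)$. Hence $\max_J\|r^J-\varepsilon\|_2=O_P(\sqrt sL)$. In particular, $\|r^J\|_2=(1+o_P(1))\sigma\sqrt n$ uniformly in $J$.

For every $j$, now define
$$\xi_j=\mathbf x_j^\top r^{S\setminus\{j\}}\big/\|r^{S\setminus\{j\}}\|_2,$$
with the convention of Lemma A.2 for a zero residual. The column $\mathbf x_j$ is independent of $(r^{S\setminus\{j\}},z)$, so $(z_j,\xi_j)$ is standard bivariate normal. By a union bound, the norms of $(z_j,\xi_j)/L$ are at most $1+o_P(1)$ on $S^c$ and $\sqrt\vartheta+o_P(1)$ on $S$.

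*Null variables.* Put $\hat G_j=\mathbf x_j^\top r^S/(\sigma\sqrt nL)$. Uniformly for $j\notin S$,
$$|t_j+u_n\hat G_j|\le\sqrt{1+r_0}+o_P(1),$$
which is below $c_n$ w.h.p. By Lemma A.1, $\beta^S$ is then the unique minimizer of $F$.

*Active variables.* For $j\in S$, let $J=S\setminus\{j\}$, $\Delta_j=\beta_j^S-\beta_j^*$ and $w=X_J(\beta_J^S-\beta_J^J)$. Then $r^S=r^J-\mathbf x_j\Delta_j-w$.

Both fits satisfy the KKT conditions on $J$. Monotonicity of subgradients gives $w^\top(r^S-r^J)\ge0$. Consequently,
$$\|w\|_2\le|\Delta_j|\,\|P_J\mathbf x_j\|_2,\qquad |\mathbf x_j^\top w|\le|\Delta_j|\,\|P_J\mathbf x_j\|_2^2.$$
Each $\|P_J\mathbf x_j\|_2^2$ is $\chi^2_{s-1}$, and their maximum is $O_P(s)=o_P(n)$. With $\hat\mu_j=\sqrt m\,\beta_j^S/(\sigma L)$, we obtain, uniformly on $S$,
$$\hat G_j=\xi_j/L+o_P(1)-(\rho+o_P(1))(\hat\mu_j-\mu_j).\tag{10}$$

The number $u_n\hat G_j$ is a subgradient at $\hat\mu_j$ of $x\mapsto c_n|x|+|t_j||x-t_j|$. The right derivative of this function at zero is $c_n-t_j$. Thus $\hat\mu_j\le0<\mu_j$ would imply $t_j+u_n\hat G_j\le c_n$. By (10), it would also imply
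$$t_j+u_n\hat G_j\ge(1+r_0-o_P(1))\mu_j-\sqrt{\vartheta(1+r_0)}-o_P(1).$$
The signal condition makes the right side exceed $c_n$ for all such $j$ w.h.p. Negative coefficients are symmetric, so all signs are correct.

Finally, if $\hat\mu_j>t_j$, then $u_n\hat G_j\ge-c_n$, and (10) gives $\hat\mu_j-\mu_j\le O_P(1)$ uniformly. Otherwise, $\hat\mu_j-\mu_j\le t_j-\mu_j\le1+o_P(1)$. The lower bound is symmetric. This proves the stated rate.

*(ii)* Stack the observations as $Y=D\beta^*+\sigma\zeta$, where $\zeta$ is standard normal. The matrix $D$ consists of $X$ and either $\sqrt mI_p$ or the source design. Bernstein's inequality and $\log p=o(m)$ show that $\Gamma=D^\top D/(n+m)$ satisfies $\max_{j,k}|\Gamma_{jk}-I_{jk}|=o_P(1)$.

Given $D$ and $S$, the vector $Z=D^\top\zeta/\sqrt{n+m}$ is $\mathcal N(0,\Gamma)$. The Sudakov–Fernique inequality bounds its expected maxima below by those of independent normals with variance $1-o_P(1)$. The Gaussian Poincaré inequality bounds the variance of each maximum by $\max_j\Gamma_{jj}$. Therefore
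$$\max_{k\notin S}Z_k-\min_{j\in S}Z_j\ge(1+\sqrt\vartheta-o_P(1))L.$$

Put $\nu=\beta_{\min}\sqrt{n+m}/\sigma$. Replacing $j$ by $k$ in the support changes the log likelihood by
$$\nu(Z_k-Z_j)-\tfrac12\nu^2(\Gamma_{jj}+\Gamma_{kk}-2\Gamma_{jk}).$$
Since $\limsup\nu/L<1+\sqrt\vartheta$, some swap strictly increases the likelihood w.h.p. Under the uniform prior, maximum likelihood maximizes $P(\hat S=S)$. Every selector therefore has success probability tending to zero. ∎

### A.7 Proof of Theorem 4.1

Fix $\beta_{T^c}=\beta^\circ_{T^c}$ and minimize $F$ over $\beta_T$. Call the result $\check\beta$, and put
$$e=\varepsilon-X_{T^c}d_{T^c},\qquad r=y-X\check\beta=e-X_T(\check\beta_T-\beta_T^*).$$

Suppose first that $T\ne\emptyset$, so $\Sigma=I$. The weights are bounded, so the KKT conditions give $\|X_T^\top r\|_\infty=O(\sqrt nL)$, whatever $\tilde\beta_T$ is. The matrix $X_T$ is independent of $e$, and $\|e\|_2=(1+o_P(1))\sigma\sqrt n$. Hence $\|X_T^\top e\|_2=O_P(\sqrt{n|T|})$. All singular values of $X_T$ are $(1+o_P(1))\sqrt n$, and
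$$\check\beta_T-\beta_T^*=(X_T^\top X_T)^{-1}X_T^\top(e-r).$$
It follows that $\|\check\beta_T-\beta_T^*\|_2^2=O_P(|T|L^2/n)$ and $\|r-e\|_2=o_P(\sqrt n)$.

Apply Lemma A.2 to $X_{T^c}$, with $U=(X_T,z,R,\tilde\beta_T)$. We have $\|r\|_2=(1+o_P(1))\sigma\sqrt n$ and $e^\top r/\omega^2=(1+o_P(1))n$. Therefore (8), and the bounds on the radii in Lemma A.4, hold on $T^c$ with $G_j=\mathbf x_j^\top r/(\sigma\sqrt nL)$. If $T=\emptyset$, these facts are Lemma A.4 itself.

We now check that all scores on $T^c$ are interior w.h.p., working in units of $\sigma\sqrt nL$. For $j\notin S\cup T$, we have $t_j^2+G_j^2<c^2$. Thus $|G_j|<\sqrt{c^2-t_j^2}$, which is the normalized value of $a_j-b_j$.

For $j\in S\setminus T$, assume $\mu_j>0$ by symmetry. Choose $u>0$ with $cf(u)<\liminf\min_{j\in S\setminus T}|\mu_j|$. By (8) and (9), w.h.p. all such $j$ satisfy
$$t_j>0,\qquad |G_j|<M,\qquad t_j+uG_j>c\sqrt{1+u^2}.$$
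If $t_j>c$, the interval in (4) is $[-M,M]$, and $G_j$ is interior. If $t_j\le c$, the interval is $[h_j,h_j+2M]$ with $h_j=\sqrt{c^2-t_j^2}$. The Cauchy–Schwarz inequality gives $t_j+uh_j\le c\sqrt{1+u^2}$. Hence $h_j<G_j<M$, and $G_j$ is again interior.

By Lemma A.1, $\check\beta$ minimizes $F$, and all minimizers agree with it on $T^c$. Since $X_T$ has full column rank, the minimizer is unique. ∎
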